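# The Price of a Gaussian Posterior in the MNL-Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MNL-Bandit, a seller repeatedly offers at most $K$ of $N$ items to customers who choose according to an unknown multinomial logit model. Agrawal, Avadhanula, Goyal and Zeevi obtained regret $\tilde O(\sqrt{NT})$ by Thompson Sampling from a Gaussian approximation of the posterior, widened by a term that depends on the horizon $T$. We determine how far this approach can be taken. Under mild regularity conditions, every Gaussian posterior that depends only on an item's own data has worst-case regret $\Omega(\sqrt{KNT})$ at infinitely many horizons, whatever its mean, variance, correlation and boosting. More generally, for noise with tail $\exp(-z^p/2)$, the best rate is $\sqrt{NT}+N^{1/p}(KT)^{1-1/p}$ up to logarithmic factors. We also compute the exact regret exponent of the horizon-dependent algorithm for every choice of its constants. Its constant $75$ can be lowered to $1/(2\sqrt2\log 2)$ and no further, and no choice of constants removes its restriction on the preference weights.

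## 1. Introduction.

Thompson Sampling (TS) draws parameters from a posterior and acts as though they were true. The posterior is often replaced by a Gaussian, which is easy to store and to sample. In the classical $N$-armed bandit this costs almost nothing in the worst case. After $n$ observations of an arm, a Gaussian with variance $1/n$ gives near-optimal regret, without knowledge of the horizon or the current time.

The MNL-Bandit demands more. A publisher fills $K$ advertising slots, and each visitor clicks on at most one ad. Individual click rates may be of order $1/K$ or smaller. To avoid a loss that grows with $K$, an algorithm must exploit the small variance of rarely chosen items.

Agrawal et al. [2] do so with a conjugate posterior for each item, which they approximate by a Gaussian in order to correlate the samples. Their standard deviation is
$$\sqrt{\frac{50\,\hat v(1+\hat v)}{n}}+\frac{75\sqrt{\log TK}}{n},\tag{1}$$
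where $\hat v$ estimates the item's weight from $n$ observations. The first term is essentially a multiple of the posterior standard deviation. The second depends on the horizon, which no posterior does. It is natural to suspect that this term serves only the proof, since the experiments in [2] find little difference between exact and Gaussian posteriors.

We show that it is essential. Without it, a Gaussian either abandons a good item after an unlucky start, or spends so long on worthless items that it loses a factor $\sqrt K$.

## 2. Problem Formulation.

Item $i\in\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i\ge0$. Write $v(S)=\sum_{i\in S}v_i$. When $S$ is offered, the customer buys $i\in S$ with probability $v_i/(1+v(S))$ and otherwise buys nothing. For a capacity $K\le N$, define
$$R(S,\mathbf v)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},\qquad \lambda^*=\max_{|S|\le K}R(S,\mathbf v).$$
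A policy offers sets $S_1,S_2,\dots$ of size at most $K$, and its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\lambda^*-R(S_t,\mathbf v)\big).$$

Let $\mathrm{Reg}^*_B(T)$ be the supremum of the regret over all revenues and all $\mathbf v\in[0,B]^N$. The standing assumption of [2] is $B=1$. We fix an optimal set $S^*$ whose members have positive weights and revenues. Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Outline.** Section 3 places our results in the literature. Section 4 defines the policies, and Section 5 states the results and the main lemmas. Complete proofs are in the appendices.

## 3. Related Work and Overview of Contribution.

For $B=1$, Agrawal et al. [2] prove the bound $O(\sqrt{NT}\log TK+N\log^2TK)$. The optimistic policies of Agrawal et al. [3] achieve a similar rate and extend to larger weights. Chen and Wang [6] show that every policy has worst-case regret $\Omega(\sqrt{NT})$ when $K\le N/4$ and $T\ge N$. Thus the rate in [2] can improve only by logarithmic factors. We ask which posteriors can attain it.

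The closest lower bounds concern samplers with a prescribed scale. Agrawal and Goyal [4] prove $\Omega(\sqrt{NT\log N})$ for Gaussian TS in the classical bandit. Kim and Tewari [12] consider scale $n^{-1/2}$ and tail order $p\le 2$, and find that $p$ affects only the power of the logarithm. Huang et al. [11] bound the regret of two particular Gaussian samplers in semi-bandits from below, and Zhang and Combes [15] show that independent sampling can be exponentially bad there. Our second hard instance uses worthless decoy items, as do [4, 11].

Phan et al. [14] construct approximate posteriors with small divergence and linear regret. Their result exhibits bad approximations, whereas ours excludes an entire class. Gore and Kalyanakrishnan [9] study the limits of indices that use only an arm's own data, and note that TS escapes their obstruction by resampling.

The idea that an unlucky start can cause polynomial regret is well established. See Audibert et al. [5] for empirical-variance indices, Honda and Takemura [10] for Gaussian TS, and Fan and Glynn [7] for regret tails. As in Lai and Robbins [13], we use good performance on one instance to force regret on another. Our upper bounds use the comparison with an optimistic sample of Abeille and Lazaric [1] and the peeling argument of Garivier and Cappé [8].

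**Our Contributions.** Theorem 1 is a lower bound for posteriors whose location, scale and dependence are left to the designer. To our knowledge, it is the first to separate this class from the minimax rate by a polynomial factor. Theorem 2 matches it, up to logarithmic factors, for every tail order. Theorem 3 gives the exact regret exponent of the algorithm of [2] as a function of its two constants and of $B$.

## 4. Algorithms.

We use the framework of [2]. In an *epoch*, one set is offered until the first no-purchase. The first $N$ epochs offer the $N$ singletons. The *record* $(n_i,V_i)$ of item $i$ consists of the number of completed epochs that offered it and its total purchases in them. Put $\hat v_i=V_i/n_i$.

Each later epoch is a *sampling epoch*. The policy draws $\boldsymbol\mu\in\mathbb R^N$ and offers a set of size at most $K$ that maximizes $R(S,\boldsymbol\mu)$. Items with $\mu_i\le0$ or $r_i=0$ are left out. This is our convention for negative samples, which [2] does not discuss. Ties are broken by any fixed rule. For the analysis, we let the policy continue past time $T$.

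### 4.1. Challenges and key ideas.

**Geometric counts.** Let $g_u(k)=u^k/(1+u)^{k+1}$, $k\ge0$, be the geometric law with mean $u$. Its variance is $\varphi(u)=u(1+u)$, and its relative entropy with respect to $g_x$ is
$$d(u,x)=u\log\frac ux-(1+u)\log\frac{1+u}{1+x}=\int_u^x\frac{t-u}{\varphi(t)}\,dt .$$

**Lemma 1** (Agrawal et al. [2]). *Given the past and the offered set $S$, an epoch has mean length $1+v(S)$, and the number $X_i$ of purchases of $i\in S$ has law $g_{v_i}$.*

The successive counts of one item are therefore i.i.d. We extend this sequence independently if it is finite, and write $\hat v_{i,n}$ for the mean of its first $n$ terms.

**One scale for two purposes.** Suppose an item has gone unsold for $n$ epochs. Its weight is probably $O(1/n)$, so the sampling scale should be small. However, an item of weight one produces this record with probability $2^{-n}$. Its sample must then reach a constant with probability $e^{-O(n)}$, which for a Gaussian centered near zero requires scale $\Omega(n^{-1/2})$.

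**Dependence between items.** Counts in the same epoch are dependent, so conditioning one item to be unlucky also harms its competitors. The next lemma describes this effect exactly.

**Lemma 2** (Tilting). *Let $1\in S$ and $0\le u<v_1$. Reweight the law of an epoch by $g_u(X_1)/g_{v_1}(X_1)$. The result is the law of an epoch in which item $1$ has weight $u$ and each other item $j$ has weight $v_j(1+u)/(1+v_1)$.*

### 4.2. Local posteriors.

**Definition 1.** A *local posterior of order $p\ge1$* draws
$$\mu_i=m(n_i,V_i)+s(n_i,V_i)\,Z_i .$$
The functions $m,s\ge0$ may depend on $N$ and $K$, but not on the time, the horizon or the revenues. We require the following, where probabilities are conditional on any history.

- **(P1)** For some fixed $M\ge1$, we have $\mathbb P(Z_i\ge1)\ge1/8$ and $\mathbb P(Z_i>z)\le Me^{-z^p/2}$ for $z\ge0$.
- **(P2)** The values $m(n,0)$ and $s(n,0)$ are nonincreasing in $n$.
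- **(P3)** If $\hat v_i\ge1/8$, then $\mathbb P(\mu_i\le1/16)\le\delta_{n_i}$, where $\delta_n<1$ and $\Lambda:=\sum_n\delta_n/(1-\delta_n)<\infty$.

The joint law of the $Z_i$ is otherwise unrestricted. It may even depend on the history, the horizon and the revenues. Condition (P2) says that further epochs without a sale raise neither the location nor the scale. Condition (P3) says that an item that sells steadily is eventually not sampled near zero.

A *Gaussian posterior* is a local posterior in which each $Z_i$ is the maximum of $M$ standard normal variables. It has order $2$. This covers independent, correlated and boosted sampling. If $m\ge\hat v$ and $s\le\sigma(1+\hat v)/\sqrt n$, then (P3) holds with $\delta_n=\frac12e^{-n/(648\sigma^2)}$ and $\Lambda\le648\sigma^2$.

One example is the exact two-moment fit to the conjugate posterior of [2], which has $m=(V+1)/n$ and $s^2=m(m+1)/(n-1)$. At $n=1$ we replace the last denominator by $1$.

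### 4.3. Two families with correlated sampling.

A *shared-seed policy* draws one fresh seed $\theta$ per sampling epoch and sets $\mu_i=m_i+s_i\theta$ for all $i$, where $m_i$ and $s_i>0$ are computed from the record.

**The policy $\mathsf{Local}(p)$.** With $\beta_n=2\log(3Kn)$, take
$$m=\hat v+\sqrt{6\hat v\beta_n/n}+6\beta_n/n,\qquad s=24\big(\sqrt{\hat v/n}+n^{-1/p}\big).$$
The seed satisfies $\mathbb P(\theta>z)=e^{-z^p/2}$ for $z\ge0$. For $p=2$, it may instead be the maximum of $\lceil\log_22K\rceil$ independent standard normals. Both versions are local posteriors of order $p$ with $\Lambda\le C$, and the second is Gaussian.

**The policy $\mathsf{TS}(a,b)$.** For $a,b>0$, take
$$m=\hat v,\qquad s=\sqrt{a\varphi(\hat v)/n}+b\sqrt{\log TK}/n .$$
The seed is the maximum of $M$ independent standard normals. Algorithm 2 of [2] is $\mathsf{TS}(50,75)$ with $M=K$. This policy is not local, because its scale depends on $T$.

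## 5. Regret Analysis.

Our main result applies to any local posterior whose regret is polynomially better than linear.

**Theorem 1.** *Let $N\ge2K$. Suppose a local posterior of order $p$ satisfies $\mathrm{Reg}^*_1(T)\le AT^{1-\varepsilon}$ for all $T$, where $A\ge1$ and $0<\varepsilon\le1$. Then for every $T\ge N\big(8+\Lambda+\log K+K^{-1}\log(AM)\big)$,*
$$\mathrm{Reg}^*_1(T)\ \ge\ c\,\min\big\{T,\ (\varepsilon N)^{1/p}(KT)^{1-1/p}\big\}.$$

**Corollary 1.** *Let $N\ge2K$. Every Gaussian posterior satisfies*
$$\limsup_{T\to\infty}\ \mathrm{Reg}^*_1(T)\big/\sqrt{KNT}\ \ge\ c .$$
*If also $m(n,0)+s(n,0)=O(1/n)$, then on one fixed instance with weights at most one, $\mathrm{Reg}(T)\ge T\exp(-O(\sqrt{\log T}))$ as $T\to\infty$.*

The second statement covers the exact two-moment fit. It also covers (1) with $\log TK$ replaced by any constant.

**Theorem 2.** *For every $p\ge1$ and all $N,K,T$, the policy $\mathsf{Local}(p)$ satisfies*
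$$\mathrm{Reg}^*_1(T)\le C\big(\sqrt{NT}+N^{1/p}(KT)^{1-1/p}\big)\log^2(2KT).$$

Together with the bound of [6], this shows that Theorem 1 is tight up to logarithmic factors for fixed $p$ and $\varepsilon$. The best rate for Gaussian posteriors is $\sqrt{KNT}$. Exponential tails recover $\sqrt{NT}$ without using the horizon.

We next turn to $\mathsf{TS}(a,b)$. For $0\le u<x$, let $\nu(u,x)$ be the unique positive solution of
$$\sqrt{a\varphi(u)/\nu}+b/\nu=(x-u)/\sqrt2,$$
and put
$$\gamma=\inf_{0\le u<x\le B}\nu(u,x)\,d(u,x).$$

**Theorem 3.** *Fix $N>K\ge1$, $M\ge1$ and $a,b,B>0$, and let $T\to\infty$. For $\mathsf{TS}(a,b)$,*
$$\mathrm{Reg}^*_B(T)=\begin{cases}\tilde O(\sqrt T)&\text{if }\gamma\ge1/2,\\ T^{1-\gamma+o(1)}&\text{if }\gamma<1/2.\end{cases}$$
*For each $\gamma'>\gamma$, there is a fixed instance on which $\mathrm{Reg}(T)\ge T^{1-\gamma'}$ for all large $T$.*

Here and in Appendix D, $\tilde O$ hides powers of $\log T$ and constants that depend on the fixed parameters. We call $\max\{1/2,1-\gamma\}$ the *regret exponent*.

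**Corollary 2.**

1. *For $B=1$ and $a\ge3$, the regret exponent is $\max\{1/2,\ 1-\sqrt2\,b\log2\}$. It equals $1/2$ exactly when $b\ge1/(2\sqrt2\log2)\approx0.51$.*
2. *The regret exponent is always at least $1-a$. For $B=1$, the choice $(a,b)=(1/2,\sqrt2)$ gives exponent $1/2$.*
3. *The regret exponent is at least $1-\sqrt2\,b\log(1+B)/B$, which tends to one as $B\to\infty$.*

For example, Algorithm 2 of [2] has regret at least $T^{0.9}$, for all large $T$, on a fixed instance with weights at most $10^4$.

### 5.1. Proof Sketch.

**A narrow posterior abandons the best item.** In instance $\mathcal I_1$, items $1,\dots,K+1$ have revenue one. Item $1$ has weight one, and its $K$ *competitors* have weight $1/2$. All other items have zero weight and revenue. Put
$$w=\lceil4K\Lambda\rceil,\qquad h=\lceil\log5K\rceil,\qquad D_n=96K^2\,2^{n+w}\,3^{Kh}.$$

**Lemma 3** (Under-exploration). *Suppose a local posterior of order $p$ has $m(n,0)+z\,s(n,0)\le1/16$ for some $n\ge1$ and $z\ge0$. Then on $\mathcal I_1$,*
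$$\mathrm{Reg}(T)\ge T/D_n\qquad\text{whenever}\qquad D_n\le T\le e^{z^p/2}/(4M).$$

**A wide posterior keeps offering decoys.** In instance $\mathcal I_2(\rho)$, items $1,\dots,K$ have weight $1/K$ and revenue $\rho$. The remaining items are *decoys*, with weight zero and revenue one.

**Lemma 4** (Over-exploration). *Let $N\ge2K$ and $T\ge8N$. Suppose a local posterior has $m(n,0)+s(n,0)>x>0$ at $n=\lceil KT/N\rceil$. Then on $\mathcal I_2(\rho)$ with $\rho=\frac12\min\{1,Kx\}$, we have $\mathrm{Reg}(T)\ge\rho T/256$.*

This loss is a constant fraction of the optimal revenue $\rho T/2$. To prove Theorem 1, we apply Lemma 3 at a horizon exponential in $n$. This forces $m(n,0)+s(n,0)\gtrsim(\varepsilon/n)^{1/p}$. By locality, the same functions are used at the much shorter horizon $T$, where Lemma 4 applies.

**The exact exponent.** An item with estimate $u$ after $\nu(u,x)\log T$ epochs needs a seed of about $\sqrt{2\log T}$ for its sample to reach $x$. This is roughly the largest seed in the whole run. If the true weight is $x$, such a start has probability about $T^{-\nu d}$. Appendix D shows that the most likely of these starts determines the regret when $\gamma<1/2$.

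## 6. Conclusion.

In the MNL-Bandit, two moments of the posterior do not determine the performance of TS. The tail changes the regret by a power of $K$, and the horizon term in [2] compensates for the light Gaussian tail.

Our lower bounds rest on rare events and long horizons, so they are compatible with the experiments in [2]. They concern Gaussian approximations of the weights themselves. They do not cover Gaussian approximations of the log-weights, or scales that use the current time.

## Appendix A. Tilting and the optimal set.

**Proof of Lemma 2.** Put $G=1+v(S)$ and $\kappa=(1+u)/(1+v_1)$. A complete epoch with a given sequence of choices has probability $G^{-1}\prod_i(v_i/G)^{X_i}$. Under the new weights, the normalizing constant is $\kappa G$. The ratio of the new probability to the old one is therefore
$$\kappa^{-1}\big(u/(\kappa v_1)\big)^{X_1}=g_u(X_1)/g_{v_1}(X_1).\qquad\square$$

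We also need some standard properties of the optimizer. Part (c) is the restricted monotonicity of [2].

**Lemma 5.** *Let $S$ be the set offered for $\boldsymbol\mu$, and let $\lambda=R(S,\boldsymbol\mu)$.*

*(a) Every $i\in S$ has $r_i\ge\lambda$.*

*(b) Every item with $\mu_i>0$ and $\mu_i(r_i-\lambda)>\lambda/K$ belongs to $S$.*

*(c) If $\mu_i\ge v_i$ for all $i\in S^*$, then $\lambda\ge\lambda^*$.*

*Proof.* Every admissible set $S'$ satisfies $\sum_{i\in S'}\mu_i(r_i-\lambda)\le\lambda$, with equality for $S$. Deleting a negative term from $S$ would violate this inequality, which proves (a).

An omitted item as in (b) could be added if $|S|<K$. If $|S|=K$, it could replace the smallest term, which is at most $\lambda/K$. Both changes violate the inequality.

For (c), part (a) applied to $\mathbf v$ gives $\sum_{S^*}\mu_i(r_i-\lambda^*)\ge\sum_{S^*}v_i(r_i-\lambda^*)=\lambda^*$. Hence $R(S^*,\boldsymbol\mu)\ge\lambda^*$. $\square$

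## Appendix B. Proof of Theorem 1.

### B.1. Proof of Lemma 3.

On $\mathcal I_1$, a sampling epoch offers the items with the largest positive samples among $1,\dots,K+1$, up to $K$ of them. Put $k=n+w$. Define a law $\mathbb Q$ by changing the customers' behavior in two ways.

- In each of the first $k$ epochs that offer item $1$, condition on no purchase of item $1$.
- In each competitor's initial epoch, condition on at least $h$ purchases.

The conditioning events have conditional probabilities $1/2$ and $3^{-h}$. Hence $\mathbb P(F)\ge2^{-k}3^{-Kh}\mathbb Q(F)$ for every event $F$ determined by finitely many epochs. We bound four bad events under $\mathbb Q$.

*(i) After the initial epochs, some competitor ever has $\hat v_j<1/8$.* By Lemma 2, each later count of a competitor is conditionally geometric with mean $1/4$ or $1/2$. It is therefore positive with probability at least $1/5$. Since $e^{1/8}(4+e^{-1})/5<1$, the process $\exp(n_j/8-V_j)$ is a supermartingale. It starts at most at $e^{1/8-h}$. By Ville's inequality, (i) has probability at most $Ke^{1/8-h}\le1/4$.

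*(ii) A sampling epoch among the first $T$ epochs starts with $n\le n_1\le k$ and has $\mu_1>1/16$.* In such an epoch $V_1=0$, so (P2) forces $Z_1>z$. The probability is at most $TMe^{-z^p/2}\le1/4$.

Let $\tau$ be the first sampling epoch that starts with $n_1=n$. Call an epoch $\ell\ge\tau$ *active* if $\mu_1\le1/16$ in all epochs of $[\tau,\ell)$. A *lapse* is a pair consisting of an active epoch and a competitor $j$ with $\hat v_j\ge1/8$ and $\mu_j\le1/16$.

*(iii) There are more than $w$ lapses.* Fix $j$ and $q$, and consider the active epochs that start with $n_j=q$ and $\hat v_j\ge1/8$. Each is a lapse for $j$ with conditional probability at most $\delta_q$. If it is not a lapse, it is the last such epoch. Indeed, either $\mu_1>1/16$, which ends the active epochs, or $\mu_j>1/16\ge\mu_1$, so that $j$ is offered. These epochs thus contain at most $\delta_q/(1-\delta_q)$ lapses for $j$ in expectation. Summing over $j$ and $q$ gives at most $K\Lambda$, so (iii) has probability at most $1/4$.

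*(iv) The first $k$ epochs that offer item $1$ last more than $T/2$ steps in total.* Each has mean length at most $1+(K-1)/4\le K$. Since $T\ge D_n\ge16kK$, the probability is at most $1/8$.

With $\mathbb Q$-probability at least $1/8$, none of these events occurs. Suppose that in this case item $1$ is offered for the $(k+1)$st time in an epoch $\ell\le T$. All epochs in $[\tau,\ell]$ start with $n\le n_1\le k$. They therefore have $\mu_1\le1/16$ and are active. Item $1$ is offered in $w+1$ of them. Each time, an omitted competitor has $\mu_j\le\mu_1\le1/16$, which is a lapse. This contradicts the absence of (iii).

Item $1$ is thus missing in at least $T/2$ of the first $T$ steps. Each such step loses at least
$$\frac{K+1}{K+3}-\frac K{K+2}\ge\frac1{6K^2}.$$
Consequently $\mathrm{Reg}(T)\ge2^{-k}3^{-Kh}\cdot\frac18\cdot\frac T2\cdot\frac1{6K^2}=T/D_n$. $\square$

### B.2. Proof of Lemma 4.

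Let $J_t$ be the number of items among $1,\dots,K$ that are missing at step $t$, and let $J=\sum_{t\le T}J_t$. The loss at step $t$ is
$$\frac\rho2-\rho\,\frac{K-J_t}{2K-J_t}\ge\frac{\rho J_t}{4K}.$$
It suffices to prove that $\mathbb EJ\ge KT/64$. This holds if $\mathbb P(J>nN/4)>1/8$, so assume otherwise.

Call a decoy *fresh* if $n_i\le n$. At most $J_t$ decoys are offered at step $t$. On the event $J\le nN/4$, at least $N-K-N/4\ge K/2$ decoys therefore remain fresh through time $T$.

Every step ends its epoch with conditional probability at least $1/2$. Hence the expected number of sampling epochs that start by time $T$ with at least $K/2$ fresh decoys is at least
$$T/2-N-T/8\ge T/4 .$$

Consider such an epoch, starting at step $t$, and select $\lceil K/2\rceil$ fresh decoys before sampling. Let $H$ count those with $\mu_i>x$. Decoys are never bought, so (P1) and (P2) show that $H$ has conditional mean at least $K/16$.

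We claim that $J_t\ge H$. Let $\lambda$ be the sampled optimal revenue. If $\lambda>\rho$, Lemma 5(a) gives $J_t=K$. Otherwise $\lambda\le\rho\le1/2$, and each of the $H$ decoys has
$$\mu_i(1-\lambda)>x/2\ge\rho/K\ge\lambda/K .$$
By Lemma 5(b), all of them are offered. This proves the claim, and $\mathbb EJ\ge(T/4)(K/16)$ follows. $\square$

### B.3. Completing the proof.

Let $n=\lceil KT/N\rceil$, and define
$$T'=\lfloor(AD_n)^{1/\varepsilon}\rfloor+1,\qquad z=\big(2\log(4MT')\big)^{1/p}\ge1 .$$
If $m(n,0)+z\,s(n,0)\le1/16$, then Lemma 3 at horizon $T'$ gives $T'/D_n\le A(T')^{1-\varepsilon}$. This contradicts the choice of $T'$. Since $m\ge0$ and $z\ge1$, we conclude that
$$m(n,0)+s(n,0)>1/(16z).$$

The condition on $T$ gives $n\ge K(8+\Lambda+\log K)+\log(AM)$. Thus $\log(AMD_n)\le Cn$, and $z^p\le CKT/(\varepsilon N)$. Lemma 4 now yields
$$\mathrm{Reg}^*_1(T)\ge\frac T{512}\min\Big\{1,\frac K{16z}\Big\}\ge c\min\big\{T,(\varepsilon N)^{1/p}(KT)^{1-1/p}\big\}.\qquad\square$$

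**Proof of Corollary 1.** If the limit superior is finite, Theorem 1 applies with $p=2$, $\varepsilon=1/2$ and some $A$. For the second statement, take $z=\sqrt{2\log(4MT)}$. The hypothesis of Lemma 3 holds for some $n=O(z)$. Then $D_n=\exp(O(\sqrt{\log T}))$, which is at most $T$ for large $T$. $\square$

## Appendix C. Proof of Theorem 2.

### C.1. A bound for shared-seed policies.

Sums over $\ell$ range over the sampling epochs that start by time $T$. Let $\mathcal F_\ell$ be the history before the seed $\theta_\ell$ is drawn, and let $S_\ell$ be the set offered in epoch $\ell$. For a possible seed $\theta$, let $\lambda_\ell(\theta)$ be the sampled optimal revenue, and let $W_\ell(\theta)$ be the sum of $s_i$ over the set that would be offered. We omit the argument when $\theta=\theta_\ell$. Define
$$\xi_\ell=\max_{i\in S^*}(v_i-m_i)^+/s_i ,$$
with $\xi_\ell=0$ if $S^*$ is empty.

**Lemma 6.** *If all weights are at most $B$, then*
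$$\mathrm{Reg}(T)\le(1+B)N+\sqrt{(1+B)N(T+KB)\log eT}+\mathbb E\sum_\ell\sum_{i\in S_\ell}(\mu_i-\hat v_i)^++(1+KB)\,\mathbb E\sum_\ell(\lambda^*-\lambda_\ell)^+ .\tag{2}$$
*Moreover, for every $\theta$ and every $\theta'\ge\xi_\ell$,*
$$(\lambda^*-\lambda_\ell(\theta))^+\le\mathbf 1\{\theta<\xi_\ell\}\,(1+\theta^-)(1+\theta')\,W_\ell(\theta').\tag{3}$$

*Proof.* The initial epochs cost at most $(1+B)N$. Completing the last epoch can only add regret. Given its sample, a sampling epoch has expected cost
$$(1+v(S_\ell))(\lambda^*-R(S_\ell,\mathbf v))=(1+v(S_\ell))(\lambda^*-\lambda_\ell)+\sum_{i\in S_\ell}(\mu_i-v_i)(r_i-\lambda_\ell).$$
By Lemma 5(a), $0\le r_i-\lambda_\ell\le1$. It remains to bound $\mathbb E\sum_\ell\sum_{i\in S_\ell}|\hat v_i-v_i|$.

The last epoch runs past $T$ by at most $KB$ steps in expectation, so $\mathbb E\sum_\ell v(S_\ell)\le T+KB$. Items of weight zero contribute no error. For the others, each pair $(i,n_i)$ occurs at most once in the sum, and
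$$\mathbb E\sum_{i:v_i>0}\sum_{n\le T}(\hat v_{i,n}-v_i)^2/v_i\le(1+B)N\log eT .$$
The Cauchy–Schwarz inequality gives (2).

By Lemma 5(c), every seed at least $\xi_\ell$ gives sampled revenue at least $\lambda^*$. For (3), we may therefore assume $\theta<\xi_\ell\le\theta'$. Let $\boldsymbol\mu$ and $\boldsymbol\mu'$ be the two samples, and let $S'$ be the set chosen for $\boldsymbol\mu'$. Restricting $S'$ to the items with $\mu_i>0$ shows that
$$\lambda_\ell(\theta)\ge\frac{\sum_{S'}r_i\mu_i^+}{1+\sum_{S'}\mu_i'} .$$
Hence $\lambda^*-\lambda_\ell(\theta)\le\sum_{S'}(\mu_i'-\mu_i^+)\le(\theta'-\theta)W_\ell(\theta')$, which implies (3). $\square$

### C.2. Application to $\mathsf{Local}(p)$.

Put $\Psi=\sqrt{NT}+N^{1/p}(KT)^{1-1/p}$. We may assume $T\ge N$, since otherwise the regret is at most $T\le\Psi$. The first two terms of (2) are then at most $C\Psi\sqrt{\log eT}$.

**Bounding the third term.** Suppose item $i$ is offered in $T_i$ of the epochs under consideration, and is bought $\bar V_i$ times by step $T$. Then $\sum_iT_i\le KT$ and $\sum_i\bar V_i\le T$. By concavity, on every sample path,
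$$\sum_\ell W_\ell\le24\sum_i\sum_{n\le T_i}\frac{\sqrt{\bar V_i}+T_i^{1-1/p}}n\le24\Psi\log eT .\tag{4}$$
We also have $m_i-\hat v_i\le\beta_Ts_i$. The variable $\theta^*=\max_{\ell\le T}\theta_\ell^+$ has mean at most $C\log(2KT)$. The third term of (2) is therefore at most $C\Psi\log^2(2KT)$.

**Bounding the fourth term.** Both seed laws satisfy
$$\mathbb P(\theta\ge z)\ge\tfrac13e^{-z^p}\quad(z\ge0),\qquad(K+1)\,\mathbb E\big[(1+\theta^-)\mathbf 1\{\theta<0\}\big]\le2 .$$
For normal seeds, the first bound follows by integrating $e^{-(z+t)^2/2}\ge e^{-z^2-t^2}$ over $t\ge0$. The second holds because the expectation is at most $2\cdot2^{-M}\le1/K$.

Average (3) over $\theta$, and over an independent seed $\theta'$ conditioned on $\theta'\ge\xi_\ell$. This gives
$$(K+1)\,\mathbb E[(\lambda^*-\lambda_\ell)^+\mid\mathcal F_\ell]\le\Gamma_\ell\,\mathbb E[(1+\theta_\ell^+)W_\ell\mid\mathcal F_\ell],\tag{5}$$
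where $\Gamma_\ell=3e^{\xi_\ell^p}\big(2+(K+1)\mathbf 1\{\xi_\ell>0\}\big)$ is $\mathcal F_\ell$-measurable.

Let $Y$ be the least $y\ge0$ such that
$$v_i-\hat v_{i,n}\le\sqrt{6v_i(\beta_n+y)/n}\qquad\text{for all }i\in S^*,\ n\ge1 .$$
Conditionally on the entire seed sequence, the counts of item $i$ are i.i.d. and nonnegative, with second moment at most $3v_i$. The lower-tail inequality for nonnegative variables gives $\mathbb P(\hat v_{i,n}\le v_i-t)\le e^{-nt^2/(6v_i)}$. A union bound yields
$$\mathbb P(Y>y\mid\text{seeds})\le e^{-y}/K\qquad(y\ge0).\tag{6}$$

Solving the quadratic inequality that defines $Y$ gives, for $i\in S^*$,
$$v_i-m_i\le\sqrt{6\hat v_iY/n_i}+6Y/n_i .$$
In particular, $\xi_\ell=0$ when $Y=0$. If $v_i>m_i$, then $\hat v_i\le1$ and $v_i-m_i\le1$, so each term on the right may be truncated at one. Put $Y'=\max\{Y,1\}$. The truncated second term is at most $(6Y'/n_i)^{1/p}$. The truncated first term obeys the same bound if $p\ge2$, and is at most $(Y')^{1/p}\sqrt{6\hat v_i/n_i}$ if $p\le2$.

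Thus $v_i-m_i\le(Y')^{1/p}s_i/2$, and $\xi_\ell^p\le(1+Y)/2$. It follows that
$$\Gamma_\ell\le\Gamma:=6+3(K+3)e^{(1+Y)/2}\mathbf 1\{Y>0\}.$$
By (6), $\mathbb E[\Gamma\mid\text{seeds}]\le50$. By (4) and (5), the fourth term of (2) is at most
$$24\Psi\log(eT)\,\mathbb E[\Gamma(1+\theta^*)]\le C\Psi\log^2(2KT).\qquad\square$$

## Appendix D. Proof of Theorem 3.

Write $L=\log TK$. In this appendix, constants may depend on the fixed parameters.

### D.1. The upper bound.

Let $X^*$ be the largest count in the first $T$ epochs. Then $s_i\le C(X^*+\sqrt L)/\sqrt{n_i}$. Both $X^*$ and $\theta^*$ have second moment $O(L^2)$, and both are $O(L)$ with probability $1-O(1/T)$. Since $\sum_\ell\sum_{i\in S_\ell}n_i^{-1/2}\le2N\sqrt T$, the first three terms of (2) are $\tilde O(\sqrt T)$.

**Reduction to the worst underestimate.** Put
$$\Delta_\ell=\mathbb E[(\lambda^*-\lambda_\ell)^+\mid\mathcal F_\ell]\le1,\qquad U_\ell=\min\{1,\ 4(1+\theta_\ell^+)^2W_\ell^2\}.$$
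As $\mathbb E(1+\theta^-)\le2$, inequality (3) gives $\Delta_\ell^2\le U_\ell$ whenever $\theta_\ell\ge\xi_\ell$. With $q(z)=\mathbb P(\theta\ge z)$, we obtain
$$q(\xi_\ell)\,\Delta_\ell^2\le\mathbb E[U_\ell\mid\mathcal F_\ell].$$

With probability $1-O(1/T)$, we have $\sum_\ell U_\ell=\tilde O(1)$, because $\sum_\ell\sum_{i\in S_\ell}1/n_i\le N\log eT$. The inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives
$$\mathbb E\exp\sum_\ell\big(\tfrac12\mathbb E[U_\ell\mid\mathcal F_\ell]-U_\ell\big)\le1 .$$
By Markov's inequality, $\sum_\ell q(\xi_\ell)\Delta_\ell^2=\tilde O(1)$ with probability $1-O(1/T)$.

Let $\xi=\max_\ell\xi_\ell$ and $\zeta=\min\{\xi^2/2,L\}$. On the event just described,
$$\sum_\ell\Delta_\ell=\tilde O\big(\sqrt T\,e^{\zeta/2}\big).\tag{7}$$
If $\zeta<L$, this follows from Cauchy–Schwarz and $q(\xi)\ge ce^{-\xi^2/2}/(1+\xi)$. If $\zeta=L$, it follows from $\sum_\ell\Delta_\ell\le T$. The complementary event contributes $O(1)$ to the expectation.

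**The tail of $\zeta$.** If $\zeta>0$, some $i\in S^*$ has a record with $n\le T$ and estimate $u<v_i$ such that
$$v_i-u\ge\sqrt{2\zeta}\,s_i\ge\sqrt2\Big(\sqrt{a\varphi(u)\zeta/n}+b\zeta/n\Big).$$
The last step uses $\zeta\le L$. Hence $n/\zeta\ge\nu(u,v_i)$, and so $n\,d(u,v_i)\ge\gamma\zeta$.

For $y\ge1$, we claim that
$$\mathbb P\big(\exists n\le T:\ \hat v_{i,n}<v_i,\ n\,d(\hat v_{i,n},v_i)\ge y\big)\le(1+2y\log T)\,e^{1-y}.\tag{8}$$
Following [8], cover $[1,T]$ by at most $1+2y\log T$ intervals of the form $[k/(1+1/y),k]$. The event can occur in such an interval only if some $u\in[0,v_i)$ satisfies $d(u,v_i)=y/k$, and it then implies $\hat v_{i,n}\le u$. The likelihood ratio of $g_u$ to $g_{v_i}$ on the first $n$ counts is then at least $e^{nd(u,v_i)}\ge e^{y-1}$. Ville's inequality proves (8).

Therefore $\mathbb P(\zeta>y)=\tilde O(e^{-\gamma y})$ uniformly for $0\le y\le L$, and
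$$\mathbb Ee^{\zeta/2}=1+\tfrac12\int_0^Le^{y/2}\,\mathbb P(\zeta>y)\,dy=\tilde O\big(T^{(1/2-\gamma)^+}\big).$$
All bounds are uniform over instances. By (2) and (7), $\mathrm{Reg}^*_B(T)=\tilde O(T^{\max\{1/2,1-\gamma\}})$.

### D.2. The lower bound.

**The instance.** Fix $\gamma'>\gamma$. By continuity, there are $0<u<x\le B$ and $\nu>\nu(u,x)$ with $\nu\,d(u,x)<\gamma'$. Then
$$f:=u+\sqrt2\big(\sqrt{a\varphi(u)/\nu}+b/\nu\big)<x .$$
Choose $x'\in(f,x)$ so close to $x$ that $x'':=x'(1+u)/(1+x)>u$. Choose $c_1,c_2$ and $\eta>0$ with
$$u<c_1<c_1+\eta<x'',\qquad f<c_2<c_2+\eta<x' .$$
Use the instance $\mathcal I_1$, but with weight $x$ for item $1$ and weight $x'$ for its competitors. Every set that omits item $1$ loses at least a positive constant per step.

**A change of measure.** Put $n=\lceil\nu L\rceil$, $w=\lceil L^{3/4}\rceil$ and $k=n+w$. Define $\mathbb Q$ by reweighting each of the first $k$ epochs that offer item $1$ by $g_u(X_1)/g_x(X_1)$. By Lemma 2, the first $k$ counts of item $1$ are i.i.d. with law $g_u$. Each count of a competitor is conditionally geometric with mean $x'$ or $x''$, and at most $k$ of them have mean $x''$.

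Let $\tau$ be the first sampling epoch that starts with $n_1=n$. With $\mathbb Q$-probability $1-o(1)$, all of the following hold.

1. We have $\hat v_{1,n'}\le u+L^{-1/4}$ for $n\le n'\le k$. The first $k$ partial sums of $\log(g_u/g_x)$ along the counts of item $1$ are at most $k\,d(u,x)+L^{3/4}$.
2. Each competitor has $\hat v_j\ge c_1+\eta$ whenever $n_j\ge L^{1/4}$, and $\hat v_j\ge c_2+\eta$ whenever $n_j\ge L^2$.
3. The seeds of the first $T$ epochs satisfy $|\theta|\le\sqrt{2L}+1$.
4. If $\tau<\infty$, the $w+\lceil L^2\rceil$ seeds starting at $\tau$ satisfy $|\theta|\le L^{1/8}$, and at least $L^{2/3}$ of the first $w$ are at least one.
5. The first $k$ epochs that offer item $1$ last at most $T/2$ steps in total.

Property 1 follows from Kolmogorov's maximal inequality. Property 2 follows from its martingale version on dyadic blocks, because the conditional variances are bounded and $k=o(L^2)$. Properties 3 and 4 follow from Gaussian tail bounds and the law of large numbers. Property 5 follows from Markov's inequality.

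**Item $1$ is abandoned.** We show that on this event, at most $k$ of the first $T$ epochs offer item $1$. This is clear if $\tau>T$. Otherwise, as long as $n\le n_1\le k$, properties 1 and 3 give $\mu_1\le f+o(1)<c_2$. If also $|\theta|\le L^{1/8}$, then $\mu_1\le u+o(1)<c_1$. There are three phases.

*The first $w$ epochs from $\tau$.* Here $n_1\le k$ automatically. When $\theta\ge1$, every competitor has $\mu_j>c_1$, because either $\hat v_j>c_1$ or $s_j\ge bL^{1/4}$. All $K$ competitors are then offered. By the end of this phase, each has $n_j\ge L^{2/3}$.

*The next $\lceil L^2\rceil$ epochs.* Now $s_j\le C(1+\hat v_j)L^{-1/6}$, so
$$\mu_j\ge\hat v_j-o(1)(1+\hat v_j)>c_1>\mu_1 .$$
Exactly the competitors are offered. By the end of this phase, each has $n_j\ge L^2$.

*The remaining epochs up to $T$.* Now $s_j\le C(1+\hat v_j)/L$. Properties 2 and 3 give $\mu_j>c_2>\mu_1$, so item $1$ is not offered again.

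By property 5, item $1$ is missing in at least $T/2$ of the first $T$ steps. By property 1, the density $d\mathbb Q/d\mathbb P$ on the first $T$ epochs is at most $T^{\nu d(u,x)+o(1)}$ on our event. Hence
$$\mathrm{Reg}(T)\ge T^{1-\nu d(u,x)-o(1)},$$
which exceeds $T^{1-\gamma'}$ for large $T$. $\square$

### D.3. Proof of Corollary 2.

Since $\nu(0,x)=\sqrt2\,b/x$ and $d(0,x)=\log(1+x)$, we have
$$\gamma\le\sqrt2\,b\log(1+B)/B .\tag{9}$$
This proves part 3. Write $d=d(u,x)$. By the definition of $\nu$, the bound $\gamma\ge g>0$ is equivalent to
$$x-u\le\sqrt{2a\varphi(u)d/g}+\sqrt2\,b\,d/g\qquad\text{for all }0\le u<x\le B.\tag{10}$$

For part 1, put $t=\sqrt{x(1+u)}-\sqrt{u(1+x)}$. Then $x-u=t^2+2t\sqrt{u(1+x)}$, so $t\le1$. By Jensen's inequality,
$$d\ge-2\log\sum_k\sqrt{g_u(k)g_x(k)}=\log(1+t^2)\ge t^2\log2 .$$
Therefore $x-u\le d/\log2+\sqrt{8ud/\log2}$. Since $4a\ge12>8/\log2$, inequality (10) holds with $g=\min\{1/2,\sqrt2\,b\log2\}$. Together with (9), this proves part 1.

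For part 2, let $u\uparrow x$. Then $d\sim(x-u)^2/(2\varphi(x))$ and $\nu\sim2a\varphi(x)/(x-u)^2$, so $\gamma\le a$. If $x\le1$, then $\varphi(t)\le\varphi(u)+3(t-u)$ on $[u,x]$. Applying Jensen's inequality to the integral formula for $d$ gives
$$d\ge\frac{(x-u)^2}{2\big(\varphi(u)+2(x-u)\big)} .$$
Thus $x-u\le\sqrt{2\varphi(u)d}+4d$, which is (10) with $a=g=1/2$ and $b=\sqrt2$. $\square$
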